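# Stochastic Conditional Gradient Methods: From $1-1/e$ to $1-1/e+\tilde\Theta(1/\sqrt n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a smooth monotone DR-submodular function of $n$ variables over a convex set, given unbiased estimates of its gradient. Mokhtari, Hassani and Karbasi showed that a conditional gradient method reaches $(1-1/e)\mathrm{OPT}-\epsilon$ with $O(1/\epsilon^3)$ stochastic gradients. Later work reduced the number of gradients and kept the ratio, which cannot be raised by a constant. We show that the ratio can be raised in every dimension, and we find the size of the gain up to a factor $\sqrt{\log n}$. Under the same assumptions, a projection-free method reaches $\big(1-\frac1e+\frac1{50\sqrt n}\big)\mathrm{OPT}-\epsilon$ with $\tilde O(\sqrt n/\epsilon^2)$ stochastic gradients. Conversely, no algorithm that makes $Q\ge n$ exact first-order queries has a ratio above $1-1/e+O(\sqrt{\log Q/n})$. The improved guarantee extends to stochastic submodular set functions under any matroid constraint. For set functions given by a value oracle we also remove the logarithmic gap: the optimal ratio with $Q$ queries is $1-1/e+\Theta(\sqrt{\log Q/n})$ for $n^8\le Q\le 2^n$.

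## 1 Introduction

Objectives with diminishing returns appear in budget allocation, recommendation and data summarization, often as averages over a population that can only be sampled. The resulting problem is
$$
\mathrm{OPT}:=\max_{x\in\mathcal C}F(x),\qquad F(x)=\mathbb E_{z\sim P}[\tilde F(x,z)],\tag{1}
$$
where $\mathcal C\subset\mathbb R^n_+$ is compact and convex, and $F$ is monotone and DR-submodular. An algorithm sees only stochastic gradients $\nabla\tilde F(x,z)$.

Mokhtari, Hassani and Karbasi (2018) introduced Stochastic Continuous Greedy (SCG) for this problem. Their main theorem assumes that $F$ is smooth and that the gradient noise has bounded variance. It states that $T$ iterations give an expected value of at least $(1-1/e)\mathrm{OPT}-O(T^{-1/3})$. The error term has since been reduced to $O(T^{-1/2})$. The ratio is usually called tight, but the hardness results behind this statement let $n$ tend to infinity. They leave open the best ratio in dimension $n$.

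Our answer rests on a dichotomy about the optimal solution.

- If a few of its coordinates carry much of the value, we guess one of them and *pin* it from the start. The value of that coordinate then escapes the loss of $1/e$.
- Otherwise the value is spread over many coordinates. A logarithmic barrier then makes the iterates overlap with the optimum, and this overlap is a term that the usual analysis discards.

The two gains balance at order $1/\sqrt n$. Our contributions are as follows.

1. For *stochastic continuous submodular maximization*, we give a conditional gradient method with ratio $1-1/e+1/(50\sqrt n)$ under the assumptions of SCG. The ratio does not depend on the smoothness, the noise or the shape of $\mathcal C$. Pinning $j$ coordinates gives $1-1/e+\sqrt{j/n}/50$ at a cost of $n^{O(j)}$ runs.
2. We prove that $Q$ *exact first-order queries* cannot give a ratio above $1-1/e+20\sqrt{\ln Q/n}$. Hence the exponent $1/2$ is optimal.
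3. For *discrete submodular maximization* over a matroid, we obtain the same improved ratio in polynomial time. We also match the hardness bound up to a constant factor, using an algorithm that is efficient in queries but not in time.

Section 2 reviews earlier work. Section 3 presents the method, the main guarantee (Theorem 5), its extension to several pins (Theorem 6) and the hardness result (Theorem 7). Section 4 treats set functions (Corollary 8 and Theorem 9), and Section 5 concludes. Proofs are in the appendices.

**Notation.** We write $\alpha=1-1/e$, $\|\cdot\|$ for the Euclidean norm, and $e_i$ for the $i$-th unit vector. Inequalities between vectors, the maximum $x\vee y$ and the quotient $\mu/x$ are coordinatewise. For $I\subseteq[n]$, the vector $y_I$ agrees with $y$ on $I$ and is zero elsewhere.

## 2 Related Work

**Continuous submodular maximization.** With exact gradients, the continuous greedy method has ratio $1-1/e$ (Calinescu et al., 2011; Bian et al., 2017). With stochastic gradients, Hassani et al. (2017) obtained $1/2$, and Mokhtari et al. (2018) obtained $1-1/e$. Hassani et al. (2020) and M. Zhang et al. (2020) lowered the sample complexity to $O(1/\epsilon^2)$ under further smoothness conditions on the sample functions. Q. Zhang et al. (2022) reached this complexity by projected ascent on a non-oblivious potential, a continuous analogue of the potential of Filmus and Ward (2014). Better ratios are known for restricted classes, such as functions of bounded curvature (Sviridenko et al., 2017; Sadeghi and Fazel, 2021). We make no such restriction.

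| Reference | Ratio | Stochastic gradients | Remark |
|---|---|---|---|
| Hassani et al. (2017) | $1/2$ | $O(1/\epsilon^2)$ | projections |
| Mokhtari et al. (2018) | $1-1/e$ | $O(1/\epsilon^3)$ | projection-free |
| Hassani et al. (2020) | $1-1/e$ | $O(1/\epsilon^2)$ | smooth samples |
| Q. Zhang et al. (2022) | $1-1/e$ | $O(1/\epsilon^2)$ | projections |
| Theorem 5 | $1-1/e+\Omega(1/\sqrt n)$ | $\tilde O(\sqrt n/\epsilon^2)$ | projection-free |
| Theorem 7 | $\le 1-1/e+O(\sqrt{\log n/n})$ | any polynomial number | holds without noise |

*Table 1: Guarantees for Problem (1).*

**Lower-order terms for set functions.** The closest earlier results are discrete. Under a cardinality constraint $r$, the greedy algorithm has ratio $1-(1-1/r)^r$ (Nemhauser et al., 1978). Partial enumeration (Nemhauser and Wolsey, 1978) gains order $1/r$ for a matroid of rank $r$; see Filmus and Ward (2014). Feldman et al. (2011) exploit the overlap with the optimum to gain a term proportional to the density of the constraint polytope.

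For a cardinality constraint the density is $r/n$, so the better of these two gains is already of order $1/\sqrt n$. For a general matroid both can be $O(1/n)$. An example is a partition matroid with one part of size $n/2$ and $n/4$ parts of size two. To our knowledge, a gain of order $1/\sqrt n$ was not known for general matroids or for Problem (1).

**Tools.** Pinning is a continuous form of partial enumeration. Our solver combines the potential of Q. Zhang et al. (2022), the reflected step of Malitsky and Tam (2020), and conditional gradient sliding (Lan and Zhou, 2016). The barrier is the proportional fairness objective of Kelly (1997). The hard instance is a smooth, quantitative version of the hidden-set constructions of Nemhauser and Wolsey (1978) and Vondrák (2013). Theorem 9 uses the valid inequalities of Nemhauser and Wolsey (1981). The new ingredients are the barrier inequality of Lemma 2, its combination with pinning, and the change-of-measure argument behind Theorem 9.

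## 3 Stochastic Continuous Submodular Maximization

### 3.1 Preliminaries

Let $\mathcal X=\prod_i[0,u_i]$ be a box containing $\mathcal C$, and let $n\ge2$. A differentiable $F:\mathcal X\to\mathbb R_+$ is monotone and DR-submodular if $\nabla F(x)\ge\nabla F(y)\ge0$ whenever $x\le y$. We use the three assumptions of the SCG theorem.

**Assumption 1.** Every $x\in\mathcal C$ satisfies $\|x\|\le D$.

**Assumption 2.** $F$ is monotone and DR-submodular, and $\nabla F$ is $L$-Lipschitz on $\mathcal X$.

**Assumption 3.** For all $x\in\mathcal X$, the estimate $\nabla\tilde F(x,z)$ is unbiased and $\mathbb E\|\nabla\tilde F(x,z)-\nabla F(x)\|^2\le\sigma^2$.

Put $B=\sigma D+LD^2$, which we may take to be positive. Our methods use only gradients, and a guarantee with ratio at most one for $F-F(0)$ implies the same guarantee for $F$. We therefore analyze them with $F(0)=0$.

We need the following standard facts, for $x,y,w\in\mathcal X$ and $\lambda\in[0,1]$:
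$$F(\lambda x)\ge\lambda F(x),\tag{2}$$
$$x\mapsto F(x\vee w)-F(x)\ \text{ is nonincreasing},\tag{3}$$
$$F(y)-F(x)\le\sum_i\big[F(x\vee y_ie_i)-F(x)\big],\qquad F(x\vee y_ie_i)-F(x)\le\partial_iF(x)\,(y_i-x_i)_+ .\tag{4}$$

Concavity along nonnegative directions gives (2) and the second part of (4). For (3), both the gradient and the increment $(w-x)_+$ decrease as $x$ grows. The first part of (4) follows from monotonicity and (3), by raising one coordinate at a time. Note that (3) implies $F(x\vee w)\le F(x)+F(w)$.

### 3.2 Pin-or-Spread Conditional Gradient

The method has an accuracy $\epsilon>0$ and a parameter $\rho$, which equals $1/\sqrt n$ until Section 3.4. Set $T=\lceil10B/\epsilon\rceil$.

We first move the feasible set away from the coordinate hyperplanes. Let $v^{(i)}$ maximize the $i$-th coordinate over $\mathcal C$, and let $c_i=v^{(i)}_i$. Coordinates with $c_i=0$ are deleted. This is harmless, since the analysis uses $n$ only as an upper bound on the number of coordinates. Let $\bar v$ be the average of the $v^{(i)}$, and define
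$$\mathcal C'=(1-\zeta)\mathcal C+\zeta\bar v\subseteq\mathcal C,\qquad \zeta=\rho/100 .$$
Every $x\in\mathcal C'$ satisfies $\zeta c_i/n\le x_i\le c_i$.

The *levels* of coordinate $i$ are the numbers $2^{-l}c_i$ with $0\le l\le\lceil\log_2(n/\zeta)\rceil$. For every $y\in\mathcal C'$, some level lies in $[y_i/2,y_i]$.

For a *pin* $p\ge0$, define
$$\mathcal K_p=\{x\in\mathcal C':x\ge p\},\qquad g_p(x)=\int_0^1e^{t-1}\nabla F\big(p+t(x-p)\big)\,dt .$$
If $t$ has density $e^{t-1}/\alpha$ on $[0,1]$, then $\alpha\nabla\tilde F(p+t(x-p),z)$ is an unbiased estimate of $g_p(x)$. The following routine uses these estimates to approximately solve the variational inequality for the field $g_p(x)+\mu/x$.

> **Algorithm 1: Barrier Conditional Gradient, $\mathrm{BCG}(p,\mu)$**
>
> Choose $x_0\in\mathcal K_p$ and set $\eta=2B/D^2$. For $k=0,\dots,T-1$:
>
> 1. Let $d_k$ be the average of $T$ independent estimates of $g_p(x_k)$, with the convention $d_{-1}=d_0$.
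> 2. Run the Frank–Wolfe method over $\mathcal K_p$ on the concave function
> $$\varphi_k(x)=\langle 2d_k-d_{k-1},x\rangle+\mu\sum_i\ln x_i-\frac\eta2\|x-x_k\|^2 .$$
> 3. Let $x_{k+1}$ be its first iterate $x$ with $\max_{v\in\mathcal K_p}\langle\nabla\varphi_k(x),v-x\rangle\le\epsilon/10$.
>
> Return one of $x_1,\dots,x_T$ uniformly at random.

Each Frank–Wolfe step is a linear program over $\mathcal C$ with a lower bound on each pinned coordinate. The non-monotone method of Mokhtari et al. (2018) also uses linear programs with coordinate bounds.

Comparing the outputs of several runs requires function values. For $t$ uniform on $[0,1]$, the number $\langle\nabla\tilde F(tx,z),x\rangle$ has mean $F(x)$. Let $\hat F_q(x)$ be the median of $q$ independent averages, each of $T^2$ such numbers.

> **Algorithm 2: Pin-or-Spread Conditional Gradient (PSCG)**
>
> 1. Compute $x^{(0)}=\mathrm{BCG}(0,0)$ and $V=\max\{0,\hat F_3(x^{(0)})\}$.
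> 2. *Spread.* Compute $x^{(1)}=\mathrm{BCG}\big(0,\rho V/(25n)\big)$.
> 3. *Pin.* Draw $\lceil3\sqrt n\rceil$ coordinates independently and uniformly. For each drawn $i$ and each level $a$ of $i$ with $\mathcal K_{ae_i}\ne\emptyset$, compute $\mathrm{BCG}(ae_i,0)$.
> 4. Among the $M$ computed points, return one that maximizes a fresh estimate $\hat F_q$, where $q$ is the least odd integer with $q\ge\max\{3,\log_2M\}$.

### 3.3 Convergence Analysis

We begin with the effect of a pin. For $p=0$ the next lemma is the inequality of Q. Zhang et al. (2022).

**Lemma 1.** *Under Assumption 2, all $x,y\in\mathcal K_p$ satisfy*
$$\langle g_p(x),y-x\rangle\ge\alpha F(y)+F(p)/e-F(x).$$

*Proof.* See Appendix A.

Thus a pin that lies below the optimum adds $F(p)/e$ to the guarantee. The next lemma is the key step, and it covers the case in which no valuable pin exists. Call a set $I$ *$\tau$-saturating* for $y$ if $F(y_{I\cup\{i\}})-F(y_I)\le\tau$ for all $i\notin I$.

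**Lemma 2.** *Suppose Assumption 2 holds. Let $x,y\in\mathcal C'$, $\mu\ge0$ and $\tau>0$, and let $I$ be $\tau$-saturating for $y$. Then*
$$\langle g_0(x)+\mu/x,\;y-x\rangle\ \ge\ \alpha F(y)-F(x)-\mu n+2\sqrt{\frac{\mu}{e\tau}}\,\big(F(y)-F(x)-F(y_I)\big).$$

*Proof.* See Appendix B.

The cost of the barrier is linear in $\mu$, while its benefit grows like $\sqrt\mu$. When $F(y_I)$ is small, the best $\mu$ gives a net gain of order $F(y)^2/(n\tau)$. A coordinate of value $\tau$ gives a gain of order $\tau$ through Lemma 1. The two gains agree at $\tau\approx F(y)/\sqrt n$.

The next two lemmas control the errors of the solver and of the value estimates.

**Lemma 3.** *Under Assumptions 1–3, the output $x$ of $\mathrm{BCG}(p,\mu)$ satisfies, for every fixed $y\in\mathcal K_p$,*
$$\mathbb E\langle g_p(x)+\mu/x,\;y-x\rangle\le\epsilon .$$
*The run uses $T^2$ stochastic gradients and $O\big(T^2+T\mu n^3/(\zeta^2\epsilon)\big)$ linear programs.*

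*Proof.* See Appendix C.

**Lemma 4.** *Under Assumptions 1–3, fix $M$ points of $\mathcal C$ and an odd $q\ge\max\{3,\log_2M\}$. The largest error $|\hat F_q(x)-F(x)|$ over these points has expectation at most $\epsilon$.*

*Proof.* See Appendix D.

We can now state the main result.

**Theorem 5.** *Under Assumptions 1–3, PSCG with $\rho=1/\sqrt n$ returns $\hat x\in\mathcal C$ with*
$$\mathbb E[F(\hat x)]\ \ge\ \Big(1-\frac1e+\frac1{50\sqrt n}\Big)\mathrm{OPT}-4\epsilon .$$
*With $T=\lceil10(\sigma D+LD^2)/\epsilon\rceil$, it uses $O(T^2\sqrt n\log^2n)$ stochastic gradients. The expected number of linear programs is $O\big(T^2\sqrt n\log n+n^{5/2}T(1+\mathrm{OPT}/\epsilon)\big)$.*

*Proof.* See Appendix E.

The new term matters when $\epsilon<\mathrm{OPT}/\sqrt n$. In that range $\sqrt n<\mathrm{OPT}/\epsilon$, so the number of gradients is $\tilde O(1/\epsilon^3)$ with no dependence on $n$. Up to logarithms, this is the order that SCG needs for the smaller ratio. The number of linear programs can exceed that of SCG by a polynomial factor in $n$.

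The gain can also absorb the additive error. With $\epsilon=\mathrm{OPT}/(400\sqrt n)$, Theorem 5 gives
$$\mathbb E[F(\hat x)]\ge\Big(1-\frac1e+\frac1{100\sqrt n}\Big)\mathrm{OPT}$$
from $\tilde O(\sqrt n+n^{3/2}B^2/\mathrm{OPT}^2)$ stochastic gradients. The earlier guarantees in Table 1 stay below $(1-1/e)\mathrm{OPT}$ for every finite sample size.

### 3.4 Pinning Several Coordinates

Pinning more coordinates gives a larger gain. Fix an integer $1\le j\le n/36$ and set $\rho=\sqrt{j/n}$. In Step 3 of PSCG, run $\mathrm{BCG}(p,0)$ for every pin $p$ that has at most $j$ nonzero coordinates, each equal to one of its levels, and that satisfies $\mathcal K_p\ne\emptyset$.

**Theorem 6.** *Under Assumptions 1–3, this variant uses $n^{O(j)}T^2$ stochastic gradients and returns $\hat x\in\mathcal C$ with*
$$\mathbb E[F(\hat x)]\ge\Big(1-\frac1e+\frac1{50}\sqrt{\frac jn}\Big)\mathrm{OPT}-4\epsilon .$$

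*Proof.* See Appendix E.

In particular, for every constant $c$ and all large $n$, the ratio $1-1/e+c/\sqrt n$ has polynomial cost.

### 3.5 Hardness

The next result holds even when there is no noise and computation is unlimited.

**Theorem 7.** *Let $Q\ge n\ge2$. There is a partition matroid polytope $\mathcal C\subseteq[0,1]^n$ with the following property. Consider any randomized algorithm that queries $(F(x),\nabla F(x))$ at no more than $Q$ points of $[0,1]^n$ and returns $\hat x\in\mathcal C$. Then some instance satisfying Assumptions 1 and 2, with $LD^2=O(\sqrt n)\,\mathrm{OPT}$ and $\mathrm{OPT}>0$, has*
$$\mathbb E[F(\hat x)]\le\Big(1-\frac1e+20\sqrt{\frac{\ln Q}{n}}\Big)\mathrm{OPT}.$$
*The same bound holds for monotone submodular set functions with $Q$ value queries.*

*Proof.* See Appendix F.

On these instances $B/\epsilon$ is polynomial in $n$ when $\epsilon=\mathrm{OPT}/\sqrt n$. Hence no method with $\mathrm{poly}(n,B/\epsilon)$ queries improves the gain in Theorem 5 by more than a factor $O(\sqrt{\log n})$.

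## 4 Stochastic Discrete Submodular Maximization

Consider now
$$\mathrm{OPT}=\max_{S\in\mathcal I}f(S),\qquad f(S)=\mathbb E_z[\tilde f(S,z)],$$
where $\mathcal I$ is a matroid of rank $r$ on $[n]$, and each $\tilde f(\cdot,z)$ is nonnegative, monotone and submodular. Let $G^2=\max_i\mathbb E[\tilde f(\{i\},z)^2]$.

We write $R\sim x$ for a random set that contains each $i$ independently with probability $x_i$. The multilinear extension is $F(x)=\mathbb E_{R\sim x}f(R)$. Randomized pipage rounding turns any point $x$ of the matroid polytope into an independent set of expected value at least $F(x)$. It runs in polynomial time and does not evaluate $f$ (Calinescu et al., 2011).

**Corollary 8.** *In expected time $\mathrm{poly}(n,G/\epsilon)$ one can find $S\in\mathcal I$ with*
$$\mathbb E[f(S)]\ge\Big(1-\frac1e+\frac1{50\sqrt n}\Big)\mathrm{OPT}-\epsilon .$$

*Proof.* The extension $F$ is monotone and DR-submodular, and its second partial derivatives lie in $[-G,0]$. So we may take $L=nG$ and $D=\sqrt r$. As in Mokhtari et al. (2018), draw $R\sim x$ and estimate $\partial_iF(x)$ by $\tilde f(R\cup\{i\},z)-\tilde f(R\setminus\{i\},z)$. This estimate is unbiased and has $\sigma^2\le nG^2$. Linear programs over a matroid polytope with coordinate bounds take polynomial time, and $\mathrm{OPT}\le nG$. Apply Theorem 5 with accuracy $\epsilon/4$ and round. ∎

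### 4.1 The Optimal Ratio for Value Queries

When $f$ is given by a value oracle and only its queries are counted, the logarithm in Theorem 7 is necessary.

**Theorem 9.** *Let $f$ be nonnegative, monotone and submodular, and let $\mathcal I$ be a known matroid. For every integer $K\ge1$, there is an algorithm that makes $O(n^2K^3e^{n/K^2}\log n)$ value queries and returns $S\in\mathcal I$ with*
$$\mathbb E[f(S)]\ge\Big(1-\frac1e+\frac1{100K}\Big)\mathrm{OPT}.$$
*Consequently, for large $n$ and $n^8\le Q\le2^n$, the best ratio achievable over all matroids with $Q$ queries is $1-1/e+\Theta(\sqrt{\log Q/n})$.*

*Proof.* See Appendix G.

The algorithm keeps a list of the independent sets that may still be optimal, and mixes $K$ of them into a fractional point. Each of the $K$ sets then overlaps this point to order $1/K$. If the overlap does not yield a gain, a random query is likely enough to rule out one of these sets. The query carries only $O(n/K^2)$ nats of information about that set, so it must also rule out a noticeable fraction of the whole list. Maintaining the list takes exponential time.

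## 5 Conclusion

Under the assumptions of the SCG theorem, the best ratio attainable with polynomially many gradients is $1-1/e+\tilde\Theta(1/\sqrt n)$. A projection-free method attains a gain of order $1/\sqrt n$ with $\tilde O(\sqrt n/\epsilon^2)$ samples. For set functions over matroids, we determined the trade-off between value queries and gain up to constants.

Two questions remain open. One is the factor $\sqrt{\log n}$ between Theorems 6 and 7 for continuous functions on general convex sets. The other is whether the gain $\sqrt{\log n/n}$ of Theorem 9 can be reached in polynomial time for all matroids.

## Appendix A. Proof of Lemma 1

Let $x(t)=p+t(x-p)$. Since $x(t)\ge p$ and $y\ge p$, we have $(y-x(t))_+\le y-p$. By (4) and $\nabla F\ge0$,
$$\langle\nabla F(x(t)),y-p\rangle\ge F(y)-F(x(t)).$$
Multiply by $e^{t-1}$ and integrate to get
$$\langle g_p(x),y-p\rangle\ge\alpha F(y)-\int_0^1e^{t-1}F(x(t))\,dt .$$
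Integration by parts gives
$$\langle g_p(x),x-p\rangle=F(x)-F(p)/e-\int_0^1e^{t-1}F(x(t))\,dt.\tag{5}$$
Subtracting (5) from the preceding inequality proves the claim. ∎

## Appendix B. Proof of Lemma 2

Fix $t\in(0,1]$ and put
$$w_i=\partial_iF(tx)\,(y_i-tx_i)_+,\qquad\Gamma=F(y)-F(x)-F(y_I).$$
By (4),
$$\sum_iw_i\ge F(y)-F(tx).\tag{6}$$

Next apply the first part of (4) at $x'=tx\vee y_I$. The terms with $i\in I$ vanish. For $i\notin I$, the term $F(x'\vee y_ie_i)-F(x')$ is at most $w_i$, by (3), (4) and $x'\ge tx$. It is also at most $\tau$, by (3) and $x'\ge y_I$. Since $F(x')\le F(x)+F(y_I)$, we obtain $\sum_i\min\{w_i,\tau\}\ge\Gamma$. The inequality $\sqrt w\ge\min\{w,\tau\}/\sqrt\tau$ then gives
$$\sum_i\sqrt{w_i}\ge\Gamma/\sqrt\tau.\tag{7}$$

We claim that for every $\lambda\ge0$ and every $i$,
$$\partial_iF(tx)\,y_i+\lambda\frac{y_i}{tx_i}\ \ge\ w_i+2\sqrt{\lambda w_i}.\tag{8}$$
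If $y_i\le tx_i$, the right side is zero. Otherwise let $\theta=tx_i/y_i\in(0,1)$. The left side equals
$$\frac{w_i}{1-\theta}+\frac\lambda\theta\ \ge\ w_i+w_i\theta+\frac\lambda\theta\ \ge\ w_i+2\sqrt{\lambda w_i}.$$

Take $\lambda=e\mu t^2$, sum (8) over $i$, and use (6) and (7):
$$\langle\nabla F(tx),y\rangle+et\,\langle\mu/x,y\rangle\ \ge\ F(y)-F(tx)+2t\sqrt{e\mu/\tau}\;\Gamma .$$
Multiply by $e^{t-1}$ and integrate. Since $\int_0^1te^{t-1}dt=1/e$,
$$\langle g_0(x)+\mu/x,y\rangle\ge\alpha F(y)-\int_0^1e^{t-1}F(tx)\,dt+2\sqrt{\frac\mu{e\tau}}\,\Gamma .$$
Finally subtract (5) with $p=0$, and use $\langle\mu/x,x\rangle\le\mu n$. ∎

## Appendix C. Proof of Lemma 3

Points of $\mathcal C$ are nonnegative, so any two are at distance at most $\sqrt2D$. The field $g_p$ is $(L/e)$-Lipschitz, because $\int_0^1te^{t-1}dt=1/e$. Since $\|x-p\|\le D$, one estimate of $g_p(x)$ has variance at most $\sigma^2+L^2D^2\le B^2/D^2$. Hence
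$$\mathbb E\|d_k-g_p(x_k)\|^2\le\frac{B^2}{D^2T}.$$

For the analysis, define $d_T$ in the same way as the other $d_k$. Put $r_k=d_k-d_{k-1}$ and $\Delta_k=x_{k+1}-x_k$. Then $r_0=0$, and for $k\ge1$,
$$\mathbb E\|r_k\|^2\le3(L/e)^2\,\mathbb E\|\Delta_{k-1}\|^2+\frac{6B^2}{D^2T}.\tag{9}$$

The stopping rule gives
$$\langle d_k+r_k+\mu/x_{k+1}-\eta\Delta_k,\;y-x_{k+1}\rangle\le\epsilon/10 .$$
Using $d_{k+1}=d_k+r_{k+1}$ and expanding $\langle\Delta_k,y-x_{k+1}\rangle$, we rewrite this as
$$
\begin{aligned}
\langle d_{k+1}+\mu/x_{k+1},y-x_{k+1}\rangle\le{}&\frac\epsilon{10}+\frac\eta2\big(\|y-x_k\|^2-\|y-x_{k+1}\|^2-\|\Delta_k\|^2\big)\\
&+\langle r_{k+1},y-x_{k+1}\rangle-\langle r_k,y-x_k\rangle+\langle r_k,\Delta_k\rangle .
\end{aligned}
$$
Sum over $k=0,\dots,T-1$ and take expectations. On the left, $d_{k+1}$ may be replaced by its conditional mean $g_p(x_{k+1})$. On the right, besides $T\epsilon/10$, there are three contributions.

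- The squared distances telescope to at most $\eta D^2=2B$.
- The terms $\langle r_k,y-x_k\rangle$ telescope to $\mathbb E\langle r_T,y-x_T\rangle\le\sqrt2D\,(\sqrt2LD/e+2B/D)\le4B$.
- We have $\langle r_k,\Delta_k\rangle-\frac\eta2\|\Delta_k\|^2\le\|r_k\|^2/\eta-\frac\eta4\|\Delta_k\|^2$. Since $\eta\ge2L$, we also have $3(L/e)^2/\eta\le\eta/4$. By (9), these terms sum in expectation to at most $6B^2/(D^2\eta)=3B$.

Dividing by $T$ gives the bound $\epsilon/10+9B/T\le\epsilon$.

To count the linear programs we use Theorem 2 of Jaggi (2013). It implies that if a concave $\varphi$ satisfies $\langle v-v',-\nabla^2\varphi(x)(v-v')\rangle\le C_\varphi$ for all $x,v,v'$ in a compact convex set, then Frank–Wolfe finds an iterate with duality gap at most $\delta$ within $O(1+C_\varphi/\delta)$ steps. On $\mathcal K_p$ we have $|v_i-v_i'|/x_i\le n/\zeta$, so we may take
$$C_{\varphi_k}=2\eta D^2+\mu n^3/\zeta^2=4B+\mu n^3/\zeta^2 .$$
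Setting $\delta=\epsilon/10$ and summing over the $T$ outer steps gives the stated count. ∎

## Appendix D. Proof of Lemma 4

One sample $\langle\nabla\tilde F(tx,z),x\rangle$ has variance at most $\sigma^2D^2+L^2D^4\le B^2$. By Chebyshev's inequality, an average of $T^2$ samples errs by more than $s$ with probability at most $(\epsilon/(10s))^2$.

The median errs by more than $s$ only if more than half of the $q$ averages do. For $s\ge2\epsilon/5$, this has probability at most $2^q(\epsilon/(10s))^q=(\epsilon/(5s))^q$. The expected largest error is therefore at most
$$\frac{2\epsilon}5+M\int_{2\epsilon/5}^\infty\Big(\frac\epsilon{5s}\Big)^qds=\frac{2\epsilon}5\Big(1+\frac{M2^{-q}}{q-1}\Big)\le\epsilon .\qquad∎$$

## Appendix E. Proofs of Theorems 5 and 6

In both theorems $\rho\le1/\sqrt2$. Let $y$ maximize $F$ over $\mathcal C'$, and put $Y=F(y)$. Monotonicity and (2) give $Y\ge(1-\zeta)\mathrm{OPT}$. We may assume $Y>0$. Set
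$$\tau=\frac{Y}{2n\rho}.$$

It suffices to show that one of the computed points $x$ satisfies
$$\mathbb E[F(x)]\ge(\alpha+0.028\rho)Y-2\epsilon.\tag{10}$$
Indeed, by Lemma 4 the final selection loses at most $2\epsilon$ in expectation, and
$$(\alpha+0.028\rho)(1-\rho/100)\ge\alpha+\rho/50 .$$

By Lemmas 1 and 3, for every pin $p\le y$ the output $x$ of $\mathrm{BCG}(p,0)$ satisfies
$$\mathbb E[F(x)]\ge\alpha Y+F(p)/e-\epsilon.\tag{11}$$

**The spread case.** Suppose that some $\tau$-saturating set $I$ for $y$ has $F(y_I)\le Y/12$. We prove (10) for $x^{(1)}$.

Condition on $V$ and let $A=\mathbb E[F(x^{(1)})\mid V]$. Lemmas 2 and 3 with $\mu=\rho V/(25n)$ give
$$A\ge\alpha Y-0.04\rho V+\frac{2\rho}5\sqrt{\frac{2V}{eY}}\Big(\frac{11}{12}Y-A\Big)-\epsilon .$$
If $A\le2Y/3$, the third term on the right is at least $\frac\rho{10}\sqrt{2VY/e}\ge0.085\rho\min\{V,Y\}$. Hence
$$A\ge\alpha Y+\rho\big(0.085\min\{V,Y\}-0.04V\big)-\epsilon.\tag{12}$$
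If $A>2Y/3$, then (12) holds as well, because its right side is at most $(\alpha+0.045/\sqrt2)Y<2Y/3$.

Let $\xi=|V-F(x^{(0)})|$. Since $F(x^{(0)})\le Y$,
$$0.085\min\{V,Y\}-0.04V\ge0.045F(x^{(0)})-0.125\,\xi .$$
Lemma 4 gives $\mathbb E\xi\le\epsilon$, and (11) with $p=0$ gives $\mathbb E[F(x^{(0)})]\ge\alpha Y-\epsilon$. Since $0.045\alpha>0.028$, taking expectations in (12) proves (10).

**Completing Theorem 5.** Here $\tau=\rho Y/2$. Let $a_i=F(y_ie_i)$ and $I=\{i:a_i>\tau\}$. By (3), the set $I$ is $\tau$-saturating and $F(y_I)\le\sum_{i\in I}a_i$. If this sum is at most $Y/12$, the spread case applies. Assume that it exceeds $Y/12$.

Let $J=\lceil3\sqrt n\rceil$, and let $a^*$ be the largest $a_i$ among the $J$ drawn coordinates. With $N(s)=|\{i\in I:a_i>s\}|$,
$$\Pr[a^*>s]\ge1-e^{-JN(s)/n}\ge\alpha\min\{1,JN(s)/n\}.$$
If $J|I|\ge n$, integrating over $s\in[0,\tau]$ gives $\mathbb Ea^*\ge\alpha\tau$. Otherwise $JN(s)<n$ for all $s$, and integrating over $s\ge0$ gives $\mathbb Ea^*\ge\alpha(J/n)\sum_{i\in I}a_i$. In both cases $\mathbb Ea^*\ge\alpha\rho Y/4$.

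For the drawn coordinate $i$ that attains $a^*$, the algorithm tries a level in $[y_i/2,y_i]$. The corresponding pin satisfies $p\le y$, and $F(p)\ge a^*/2$ by (2). Apply (11) conditionally on the drawn coordinates. That run has expected value at least $\alpha Y+\alpha\rho Y/(8e)-\epsilon$. Since $\alpha/(8e)>0.029$, this proves (10).

There are $M=O(\sqrt n\log n)$ runs, and $q=O(\log n)$. Only one run has $\mu>0$. For that run $\mu n^3/\zeta^2=400Vn^{5/2}$, and $\mathbb EV\le\mathrm{OPT}+\epsilon$. The complexity bounds now follow from Lemma 3. ∎

**Completing Theorem 6.** Here $j\tau=\rho Y/2$ and $\rho\le1/6$. Start from $I=\emptyset$. While $|I|<j$ and some $i$ has $F(y_{I\cup\{i\}})-F(y_I)>\tau$, add this $i$ to $I$.

If the final set has $F(y_I)<\rho Y/2$, then $|I|<j$. So $I$ is $\tau$-saturating and $F(y_I)\le Y/12$, and the spread case applies.

Otherwise, the algorithm tries a pin with $y_I/2\le p\le y_I$. This pin has $F(p)\ge\rho Y/4$, so (11) implies (10). The number of pins is $(O(n\log n))^j=n^{O(j)}$. ∎

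## Appendix F. Proof of Theorem 7

Let $\delta=\sqrt{18\ln Q/n}$. If $\delta>1/4$, the claimed ratio exceeds one, so assume $\delta\le1/4$. Put $m=\lceil2/\delta\rceil$ and $k=\lfloor n/m\rfloor$. Then $m\le3/\delta\le n$ and $k\ge n\delta/6$, so $k\delta\ge3\ln Q$.

**The instance.** Form $k$ blocks of $m$ coordinates. Any remaining coordinates are ignored by the objective and are zero on $\mathcal C$. Let $\mathcal C$ consist of the nonnegative vectors whose sum over each block is at most one.

Let $A$ contain one coordinate from each block, chosen independently and uniformly. With all sums restricted to the blocks, define
$$t(x)=\frac1k\sum_ix_i,\qquad s(x)=\frac1k\sum_{i\in A}x_i,\qquad u(x)=s(x)-\delta t(x)-\delta,$$
and
$$F_A(x)=\begin{cases}1-e^{-t},&u\le0,\\ 1-(1-u)e^{u-t},&u\ge0.\end{cases}$$
On $[0,1]^n$ we have $s\le\min\{1,t\}$. Thus $u\le1-2\delta$ and $u\le t$, and $F_A$ takes values in $[0,1]$.

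**The assumptions.** Let $b_i=1-\delta$ for $i\in A$, and $b_i=-\delta$ otherwise. Where $u\le0$, we have $k\,\partial_iF_A=e^{-t}$ and $k^2\partial_i\partial_jF_A=-e^{-t}$. Where $u\ge0$,
$$k\,\partial_iF_A=e^{u-t}\big[1-(1-b_i)u\big],\qquad k^2\partial_i\partial_jF_A=-e^{u-t}\big[1-b_ib_j-(1-b_i)(1-b_j)u\big].$$
The first derivatives agree at $u=0$. They are nonnegative because $(1+\delta)(1-2\delta)\le1$.

According to whether neither, one or both of $i,j$ lie in $A$, the last bracket equals
$$(1+\delta)\big(1-\delta-(1+\delta)u\big),\qquad1+\delta(1-\delta)-\delta(1+\delta)u,\qquad2\delta-\delta^2-\delta^2u .$$
For $0\le u\le1-2\delta$, each of these lies in $[0,2]$.

So the gradient is continuous, and on each side of the hyperplane $u=0$ its partial derivatives lie in $[-2/k^2,0]$. Hence Assumptions 1 and 2 hold with $L=2n/k^2$ and $D=\sqrt k$, which gives $LD^2=O(\sqrt n)$. At the indicator vector of $A$ we have $s=t=1$, so $\mathrm{OPT}\ge1-2\delta$.

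**Indistinguishability.** Fix $x\in[0,1]^n$. Then $ks(x)$ is a sum of independent $[0,1]$-valued variables with total mean $kt(x)/m\le k\delta t(x)/2$. The inequality $e^a\le1+(e-1)a$ on $[0,1]$ gives $\mathbb Ee^{ks(x)}\le e^{k\delta t(x)}$. By Markov's inequality,
$$\Pr[u(x)>0]\le e^{-k\delta}\le Q^{-3}.$$

Fix the algorithm's random bits and run it on $F_0=1-e^{-t}$, which does not depend on $A$. With probability at least $1-(Q+1)Q^{-3}\ge1-\delta$ over $A$, all of its queries and its output have $u\le0$. On this event the run on $F_A$ is identical. Its output then has value at most $\alpha$, since $t\le1$ on $\mathcal C$.

Averaging over the random bits, some $A$ has $\mathbb E[F_A(\hat x)]\le\alpha+\delta$. The ratio on this instance is at most
$$\frac{\alpha+\delta}{1-2\delta}\le\alpha+2(1+2\alpha)\delta\le\alpha+20\sqrt{\ln Q/n}.$$
The restriction of $F_A$ to $\{0,1\}^n$ is a monotone submodular set function, and $A$ is independent. So the same argument proves the discrete claim. ∎

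## Appendix G. Proof of Theorem 9

Identify sets with their indicator vectors, and write $f(i\mid R)=f(R\cup\{i\})-f(R)$. Fix a target $V$. Say that $R$ *rejects* $y\in\mathcal I$ if
$$f(R)+\sum_{i\in y}f(i\mid R)<V.$$
For a given $R$, a total of $n+1$ queries decides this for all $y$. If $V\le\mathrm{OPT}$, then by monotonicity and submodularity an optimal set is never rejected.

**The procedure.** Let $\delta=1/(2K)$ and start with $\mathcal S=\mathcal I$. Repeat the following for $N=\lceil3\cdot96^2\,nK^2e^{n/K^2}\rceil$ rounds.

1. Let $\bar x$ be the average of $\mathcal S$, and let
$$\mathcal G=\Big\{y\in\mathcal S:\sum_{i:\,0<\bar x_i<1}\frac{(y_i-\bar x_i)^2}{\bar x_i(1-\bar x_i)}\le2n\Big\}.$$
The sum has average at most $n$ over $\mathcal S$, so $|\mathcal G|\ge|\mathcal S|/2$.
2. Draw $y^1,\dots,y^K$ independently and uniformly from $\mathcal G$, and set
$$x=\tfrac12\bar x+\delta\sum_{l=1}^Ky^l,\qquad b=x+\delta(\bar x-y^1).$$
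3. Draw $t$ uniformly from $[0,1]$ and $R\sim tb$. Remove from $\mathcal S$ all sets that $R$ rejects.

At the end, take the point $x$ of a uniformly random round and round it. This point is a convex combination of independent sets, so it lies in the matroid polytope. If $\mathcal S$ becomes empty, the run is abandoned. We analyze the procedure for $V\le\mathrm{OPT}$, where this never happens.

**Change of measure.** Condition on $\mathcal S$ at the start of a round. Let $\kappa$ be the expected fraction of $\mathcal S$ that the round removes. Let $y^0$ be an independent uniform element of $\mathcal S$, and let $\mathcal E$ be the event that $R$ rejects $y^0$ or $y^1$.

The vector $b$ does not depend on $y^0$ or $y^1$. So when $R\sim tb$, the event $\mathcal E$ has probability at most $\kappa+2\kappa=3\kappa$.

Now compare $R\sim tx$ with $R\sim tb$, for fixed $t,y^0,\dots,y^K$. If $\bar x_i\in\{0,1\}$, then $x_i=b_i$. For the other coordinates, concavity gives $b_i(1-b_i)\ge\bar x_i(1-\bar x_i)/2$. Taking products and sums over these coordinates, the second moment of the likelihood ratio under $R\sim tb$ is
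$$\prod_i\Big(1+\frac{t^2(x_i-b_i)^2}{tb_i(1-tb_i)}\Big)\le\exp\Big(2\delta^2\sum_i\frac{(y^1_i-\bar x_i)^2}{\bar x_i(1-\bar x_i)}\Big)\le e^{n/K^2}.$$
Let $\pi(t)$ be the probability of $\mathcal E$ given $t$ when $R\sim tx$. The Cauchy–Schwarz inequality gives
$$\bar\pi:=\int_0^1\pi(t)\,dt\le\sqrt{3\kappa\,e^{n/K^2}}.\tag{13}$$

**The value of $x$.** Let $\phi(t)=\mathbb E[F(tx)]$. By symmetry among $y^1,\dots,y^K$,
$$\phi'(t)=\tfrac12\mathbb E\langle\nabla F(tx),y^0\rangle+\tfrac12\mathbb E\langle\nabla F(tx),y^1\rangle .$$
For $R\sim tx$ we have $\mathbb E_Rf(i\mid R)=(1-tx_i)\,\partial_iF(tx)$. Thus $\partial_iF(tx)\ge\mathbb E_Rf(i\mid R)$ for all $i$. For $i\in y^1$ we have $x_i\ge\delta$, and so $\partial_iF(tx)\ge(1+t\delta)\,\mathbb E_Rf(i\mid R)$.

Moreover, for $y\in\{y^0,y^1\}$,
$$\sum_{i\in y}f(i\mid R)\ge V\,\mathbf 1[\mathcal E\text{ fails}]-f(R).$$
Combining these bounds gives
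$$\phi'(t)\ge(1+t\delta/2)\big(V(1-\pi(t))-\phi(t)\big).$$
Use the integrating factor $e^{t+\delta t^2/4}$, together with $\phi(0)\ge0$ and $\delta\le1/2$, to obtain
$$\mathbb E[F(x)]\ge V\big(1-e^{-1-\delta/4}-2\bar\pi\big)\ge V\big(\alpha+\delta/12-2\bar\pi\big).\tag{14}$$

**Averaging over rounds.** Each round lowers $\ln|\mathcal S|$ by at least $\kappa$ in conditional expectation, and $0\le\ln|\mathcal S|\le n$. So a uniformly random round has $\mathbb E\kappa\le n/N$. By (13) and Jensen's inequality, $\mathbb E\bar\pi\le1/(96K)=\delta/48$. By (14), the rounded output has expected value at least $V(\alpha+1/(48K))$.

**Guessing the target.** Let $m_f$ be the largest value of an independent set of size at most one. Then $m_f\le\mathrm{OPT}\le nm_f$. Run the procedure for
$$V=nm_f\Big(1-\frac1{100K}\Big)^l,\qquad0\le l\le\lceil100K\ln n\rceil,$$
and return the best rounded set. One of these targets lies in $[(1-\frac1{100K})\mathrm{OPT},\mathrm{OPT}]$. The ratio is therefore at least
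$$\Big(\alpha+\frac1{48K}\Big)\Big(1-\frac1{100K}\Big)\ge\alpha+\frac1{100K}.$$
The number of queries is $O(nNK\log n)$, which is the stated bound.

For the last claim, take $K=\lceil\sqrt{2n/\ln Q}\rceil$. The number of queries is then $O(n^{7/2}\sqrt Q\log n)$, which is at most $Q$ for large $n$ and $Q\ge n^8$. For $Q\le2^n$ we have $K\le2.5\sqrt{n/\ln Q}$, so the gain is at least $\sqrt{\ln Q/n}/250$. Theorem 7 gives the matching upper bound on the gain. ∎
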